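# A SHORT CONVERGENCE PROOF FOR THE INERTIAL SUBGRADIENT-EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Liu, Petruşel, Qin and Yao for a solvable variational inequality in a Hilbert space. The operator is Lipschitz on the whole space, and pseudomonotone and sequentially weakly continuous on the feasible set. We keep their bounds on the stepsizes and the inertial factors, but the inertial factors need not be monotone. The proof rests on one nonnegative energy and one test point on a segment, and uses neither the Alvarez–Attouch lemma nor Minty's lemma. Two corrections to the printed statement are needed, as we show by examples. We assume that the stepsizes stay away from zero, as the original proof does, and we do not assert that the solution is unique.

**Key Words and Phrases:** Variational inequalities, pseudomonotonicity, inertial extrapolation, subgradient-extragradient method, weak convergence.

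**2020 Mathematics Subject Classification:** 47J20, 49J40, 65K15, 90C26.

## 1. Introduction

Let $H$ be a real Hilbert space, let $\Omega\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. We write $VI(\Omega,F)$ for the set of points $z\in\Omega$ that solve the variational inequality

$$\langle Fz,y-z\rangle\ge 0,\qquad\forall\,y\in\Omega. \tag{1.1}$$

The only property that we need of the metric projection $P_C$ onto a nonempty closed convex set $C$ is

$$\langle x-P_Cx,\;y-P_Cx\rangle\le 0,\qquad\forall\,x\in H,\ y\in C. \tag{1.2}$$

Weak convergence is denoted by $\rightharpoonup$.

**Definition 1.1.** We call $F$

(i) *$L$-Lipschitz*, where $L>0$, if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *pseudomonotone on $\Omega$* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in\Omega$;

(iii) *sequentially weakly continuous on $\Omega$* if $Fx_k\rightharpoonup Fx$ whenever $x_k\in\Omega$ and $x_k\rightharpoonup x$.

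Liu, Petruşel, Qin and Yao [11, Theorem 3.1] studied the weak convergence of an inertial subgradient-extragradient algorithm for (1.1). This paper gives a simpler proof of their theorem, assuming (i)–(iii), the existence of a solution, and their parameter bounds.

Their statement is false if read literally, for two reasons. It calls the limit the unique solution, although there may be many solutions. It also omits the condition $\inf_k\gamma_k>0$ on the stepsizes, which is used to pass to the limit in [11, (3.22)] and is invoked explicitly in [11, Remark 3.1]. Theorem 3.1 below corrects these two points and adds no other restriction. Counterexamples to the literal statement are in Remark 3.1.

## 2. Relation to earlier work

Korpelevich's extragradient method [10] projects twice onto $\Omega$ in each iteration. Censor, Gibali and Reich [9] showed that a half-space suffices for the second projection. Inertia was added to their method by Thong and Hieu [17] for monotone operators, and in [11] for pseudomonotone ones.

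The shortest proof that we can assemble from the literature has the same three parts as the proof in [11]. The first is the one-step estimate of [9], which we keep and reprove. We replace the other two.

*Control of the inertia.* The usual argument, due to Alvarez and Attouch [1], uses an energy of the form

$$\|p_k-z\|^2-\phi_k\|p_{k-1}-z\|^2+\beta_k\|p_k-p_{k-1}\|^2.$$

One first proves that it decreases, using the monotonicity of $(\phi_k)$. A second argument bounds it from below. A third, on the positive parts of successive differences, shows that $\|p_k-z\|$ converges. Compact versions are in Maulén, Fierro and Peypouquet [12, Lemma 2 and Theorem 4] and in Boţ, Sedlmayer and Vuong [8, Section 3]. For constant coefficients the third argument can be bypassed, as in [16].

The energy in our Lemma 3.1 is a sum of two squares. Its decrease gives all the conclusions directly, so the second and third arguments disappear, together with the monotonicity assumption.

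*Identification of weak limits.* The usual argument is that of Vuong [18]. It also appears in Boţ, Csetnek and Vuong [7], in [11], and recently in [16, Lemma 4.3]. It treats the case of vanishing $F$ separately, chooses tolerances $\varepsilon_k\to0$, and perturbs a test point by $\varepsilon_kFu_k/\|Fu_k\|^2$. It then shows that the perturbation vanishes and finishes with Minty's lemma. The perturbed points may leave $\Omega$, so pseudomonotonicity is assumed on all of $H$ (see [8, Remark 3]).

Our Lemma 3.2 uses a single test point in $\Omega$, independent of $k$. It needs no cases, tolerances or normalization.

The tools behind the two lemmas are known. The auxiliary sequence $x_k$ and the identity (3.3) come from the analysis of accelerated gradient methods by Nesterov [14] and by Beck and Teboulle [6]. Bauschke and Moursi [5] describe the role of this sequence in the recent proofs of weak convergence of FISTA. The series $t_k$ is due to Attouch and Cabot [2, 3], who used it to handle general, possibly nonmonotone, inertial factors. Testing along a segment is Minty's idea [13], and generalized monotonicity is applied to a strict inequality in a similar way by Aussel and Hadjisavvas [4]. The last step of the proof is Opial's argument [15]. Our contribution is the shorter proof obtained by combining these tools.

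## 3. Algorithm and convergence

The following hypotheses are in force in this section.

- The set $\Omega\subseteq H$ is nonempty, closed and convex, and $VI(\Omega,F)\neq\emptyset$.
- The operator $F:H\to H$ is $L$-Lipschitz, pseudomonotone on $\Omega$, and sequentially weakly continuous on $\Omega$.

**Algorithm 3.1** ([11]). Choose $p_0,p_1\in H$. For $k\ge1$, compute

$$
\begin{aligned}
q_k&=p_k+\phi_k(p_k-p_{k-1}),\\
u_k&=P_\Omega(q_k-\gamma_kFq_k),\\
S_k&=\{p\in H:\langle q_k-\gamma_kFq_k-u_k,\;p-u_k\rangle\le0\},\\
p_{k+1}&=P_{S_k}(q_k-\gamma_kFu_k).
\end{aligned}
$$

By (1.2), $\Omega\subseteq S_k$ for every $k$.

**Theorem 3.1.** *Suppose that*

$$0<a<\tfrac12,\qquad 0\le\phi_k\le\phi\ \ (k\ge 1),\qquad \phi^2+(1+2a)\phi-a<0, \tag{3.1}$$

*and that $0<\inf_k\gamma_k\le\sup_k\gamma_k\le(1-2a)/L$. Then, for all $p_0,p_1\in H$, the sequences $(p_k)$, $(q_k)$ and $(u_k)$ of Algorithm 3.1 converge weakly to one and the same point of $VI(\Omega,F)$.*

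We first prove the two lemmas described in Section 2.

**Lemma 3.1.** *Assume (3.1). Let $(p_k)_{k\ge0}$ be a sequence in $H$ and put $q_k=p_k+\phi_k(p_k-p_{k-1})$. Suppose that a point $z\in H$ and numbers $r_k\ge\|p_{k+1}-q_k\|$ satisfy*

$$\|p_{k+1}-z\|^2\le\|q_k-z\|^2-a r_k^2,\qquad k\ge1. \tag{3.2}$$

*Then $\|p_k-p_{k-1}\|\to0$, $r_k\to0$, and $\|p_k-z\|$ converges.*

*Proof.* By (3.1), $\phi<a<\frac12$. Put

$$\delta_k=\|p_k-p_{k-1}\|,\qquad t_k=1+\phi_k+\phi_k\phi_{k+1}+\cdots,\qquad x_k=p_k+(t_k-1)(p_k-p_{k-1}).$$

Fix $k$ and write $t=t_{k+1}$, so that $1\le t\le 1/(1-\phi)$. Since $t_k-1=\phi_kt$,

$$x_k=p_k+t(q_k-p_k),\qquad x_{k+1}=p_k+t(p_{k+1}-p_k).$$

Apply the identity

$$\|p_k+t(v-p_k)-z\|^2=t\|v-z\|^2+(1-t)\|p_k-z\|^2+t(t-1)\|v-p_k\|^2 \tag{3.3}$$

to $v=p_{k+1}$ and to $v=q_k$, and subtract. Using (3.2) and dropping the term $-t(t-1)\|q_k-p_k\|^2\le 0$, we get

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2\le t(t-1)\delta_{k+1}^2-a t r_k^2. \tag{3.4}$$

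The triangle inequality and the convexity of the square give

$$\delta_{k+1}^2\le(\phi\delta_k+r_k)^2\le\phi\delta_k^2+\frac{r_k^2}{1-\phi}.$$

Hence the right side of (3.4) is at most

$$t\big(t-1-a(1-\phi)\big)\delta_{k+1}^2+a\phi(1-\phi)t\,\delta_k^2 .$$

Both coefficients are nondecreasing in $t\ge1$, so we may replace $t$ by $1/(1-\phi)$. With $\varepsilon=a(1-\phi)-\phi/(1-\phi)^2$, the result is

$$\|x_{k+1}-z\|^2+a\phi\,\delta_{k+1}^2\;\le\;\|x_k-z\|^2+a\phi\,\delta_k^2-\varepsilon\,\delta_{k+1}^2. \tag{3.5}$$

Here $\varepsilon>0$, because (3.1) gives

$$\phi(1+\phi)<a(1-2\phi)\le a\big(1-2\phi+\phi^3(2-\phi)\big)=a(1-\phi)^3(1+\phi).$$

By (3.5), the nonnegative energy $\|x_k-z\|^2+a\phi\delta_k^2$ converges and $\delta_k\to0$. Thus $\|x_k-z\|$ converges, and (3.4) gives $r_k\to0$. Since $x_k-p_k\to0$, the sequence $\|p_k-z\|$ converges as well. □

**Lemma 3.2.** *Suppose that $u_k\in\Omega$, $u_k\rightharpoonup p$, and*

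$$\liminf_{k\to\infty}\,\langle Fu_k,y-u_k\rangle\ge0,\qquad\forall\,y\in\Omega. \tag{3.6}$$

*Then $p\in VI(\Omega,F)$.*

*Proof.* A closed convex set is weakly closed, so $p\in\Omega$. Suppose that $\langle Fp,y-p\rangle<0$ for some $y\in\Omega$. By continuity, there is $\theta\in(0,1)$ such that the point $m=p+\theta(y-p)\in\Omega$ satisfies $\langle Fm,y-p\rangle<0$. Then

$$\langle Fm,u_k-m\rangle\to-\theta\langle Fm,y-p\rangle>0 .$$

For large $k$, pseudomonotonicity therefore gives $\langle Fu_k,u_k-m\rangle\ge0$. As $Fu_k\rightharpoonup Fp$, it follows that

$$\langle Fu_k,y-u_k\rangle\le\langle Fu_k,y-m\rangle\to(1-\theta)\langle Fp,y-p\rangle<0,$$

contrary to (3.6). □

*Proof of Theorem 3.1.* Fix $z\in VI(\Omega,F)$ and $k\ge1$. Put $A=\|p_{k+1}-u_k\|$, $B=\|u_k-q_k\|$ and $r_k=A+B$, so that $r_k\ge\|p_{k+1}-q_k\|$. The upper bound on the stepsizes gives

$$\gamma_k\|Fq_k-Fu_k\|\le(1-2a)\|q_k-u_k\|. \tag{3.7}$$

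We also have

$$
\begin{aligned}
\langle q_k-\gamma_kFu_k-p_{k+1},\,z-p_{k+1}\rangle&\le0&&\text{by (1.2), since } z\in S_k,\\
\langle q_k-\gamma_kFq_k-u_k,\,p_{k+1}-u_k\rangle&\le0&&\text{since } p_{k+1}\in S_k,\\
\gamma_k\langle Fu_k,\,z-u_k\rangle&\le0&&\text{by (1.1) and pseudomonotonicity.}
\end{aligned}
$$

Adding these three inequalities and using (3.7), we obtain

$$\langle q_k-p_{k+1},z-p_{k+1}\rangle+\langle q_k-u_k,p_{k+1}-u_k\rangle\le\gamma_k\langle Fq_k-Fu_k,p_{k+1}-u_k\rangle\le(1-2a)AB.$$

Twice the left side equals $\|p_{k+1}-z\|^2-\|q_k-z\|^2+A^2+B^2$. Moreover,

$$A^2+B^2-2(1-2a)AB=a(A+B)^2+(1-a)(A-B)^2\ge a r_k^2 .$$

So (3.2) holds. By Lemma 3.1, $\|p_k-z\|$ converges for every $z\in VI(\Omega,F)$, and $q_k-p_k\to0$ and $u_k-q_k\to0$. In particular, the three sequences are bounded and have the same weak sequential cluster points.

Every $y\in\Omega$ lies in $S_k$, so $\gamma_k\langle Fq_k,y-u_k\rangle\ge\langle q_k-u_k,y-u_k\rangle$. Hence

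$$\langle Fu_k,y-u_k\rangle\ge-\big(L+\gamma_k^{-1}\big)\|q_k-u_k\|\,\|y-u_k\|.$$

The right side tends to $0$ because $\inf_k\gamma_k>0$. Lemma 3.2, applied to subsequences, now shows that every weak sequential cluster point lies in $VI(\Omega,F)$.

If $p$ and $p'$ are two such points, then

$$2\langle p_k,p-p'\rangle=\|p_k-p'\|^2-\|p_k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. The three bounded sequences thus have a single weak sequential cluster point, and they converge weakly to it. □

**Remark 3.1.** Neither correction to the statement in [11] can be omitted.

(i) If $F=0$, every point of $\Omega$ is a solution, so the hypotheses do not imply uniqueness. When the solution is unique, Theorem 3.1 gives convergence to it.

(ii) Let $\Omega=H=\mathbb R^2$ and let $F$ be the rotation through $\pi/2$. This operator is monotone and $1$-Lipschitz, and $VI(\Omega,F)=\{0\}$. The choices $a=\frac14$, $\phi=0$ and $\gamma_k=1/(k+1)$ satisfy all the printed hypotheses of [11, Theorem 3.1]. Here $S_k=H$ and $p_{k+1}=(1-\gamma_k^2)p_k-\gamma_kFp_k$, so

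$$\|p_{k+1}\|^2=(1-\gamma_k^2+\gamma_k^4)\|p_k\|^2\ge\|p_1\|^2\prod_{n\ge2}(1-n^{-2})=\tfrac12\|p_1\|^2 .$$

For $p_1\ne0$ the iterates do not converge to the solution, even though $\sum_k\gamma_k=\infty$.

**Remark 3.2.** As noted in [11, Remark 3.1], weak continuity is unnecessary for monotone $F$. In our proof it is used only in Lemma 3.2. If $F$ is monotone on $\Omega$, then (3.6) gives $\langle Fy,y-p\rangle\ge0$ for all $y\in\Omega$. Replacing $y$ by $p+\theta(y-p)$, dividing by $\theta$ and letting $\theta\downarrow0$ gives $p\in VI(\Omega,F)$.

The same proof covers the adaptive stepsize rule used in [7, 11], for which $L$ need not be known.

**Theorem 3.2.** *Assume (3.1). Let $\gamma_1>0$ and $0<\eta\le1-2a$, and set*

$$\gamma_{k+1}=\begin{cases}\min\left\{\gamma_k,\ \dfrac{\eta\|q_k-u_k\|}{\|Fq_k-Fu_k\|}\right\},&\text{if }Fq_k\ne Fu_k,\\[2mm] \gamma_k,&\text{otherwise.}\end{cases}$$

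*Then the conclusion of Theorem 3.1 holds.*

*Proof.* The stepsizes are nonincreasing and at least $\min\{\gamma_1,\eta/L\}$, so $\gamma_k/\gamma_{k+1}\to1$. Choose $a'\in(0,a)$ so close to $a$ that (3.1) holds with $a'$ in place of $a$. Since $\eta<1-2a'$, for all large $k$ we have

$$\gamma_k\|Fq_k-Fu_k\|\le\eta\,\frac{\gamma_k}{\gamma_{k+1}}\|q_k-u_k\|\le(1-2a')\|q_k-u_k\| .$$

The proof of Theorem 3.1 uses the upper bound on $\gamma_k$ only through (3.7). It therefore applies with $a'$ once finitely many iterations are discarded. □

In [11, Theorem 3.2] the upper bound is placed on $\eta\gamma_k$ instead of $\eta$, and that is not sufficient. Take $\Omega=H=\mathbb R$, $Fx=4x$, $a=\frac14$, $\phi=0$, $\eta=1$ and $\gamma_1=\frac14$. Then $\gamma_k=\frac14$, $u_k=0$ and $p_{k+1}=p_k$ for all $k$, whereas the only solution is $0$.

## 4. Applications

The main application in [11] is pseudoconvex minimization. A differentiable function $\Upsilon:H\to\mathbb R$ is *pseudoconvex on $\Omega$* if $\langle\nabla\Upsilon(x),y-x\rangle\ge0$ implies $\Upsilon(y)\ge\Upsilon(x)$ for all $x,y\in\Omega$. Since the proof of Lemma 3.2 stays inside $\Omega$, pseudoconvexity is needed only there, even in infinite dimensions.

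**Corollary 4.1.** *Let $\Upsilon$ be pseudoconvex on the nonempty closed convex set $\Omega$ and attain its minimum there. Suppose that $F=\nabla\Upsilon$ is $L$-Lipschitz on $H$ and sequentially weakly continuous on $\Omega$. With parameters as in Theorem 3.1 or Theorem 3.2, the sequences of Algorithm 3.1 converge weakly to a minimizer of $\Upsilon$ on $\Omega$.*

*Proof.* By the first-order optimality condition and pseudoconvexity, $VI(\Omega,F)$ is the set of minimizers. It remains to check the classical fact that $F$ is pseudomonotone on $\Omega$.

Suppose that $x,y\in\Omega$ satisfy $\langle Fx,y-x\rangle\ge0>\langle Fy,y-x\rangle$. Then $\Upsilon(y)\ge\Upsilon(x)$, and $\Upsilon$ has a positive derivative at $y$ in the direction $x-y$. So the maximum of $\Upsilon$ on the segment $[x,y]$ exceeds $\Upsilon(y)$ and is attained at a point $w$ other than the endpoints. There $\langle Fw,y-w\rangle=0$, and pseudoconvexity gives $\Upsilon(y)\ge\Upsilon(w)$, a contradiction. □
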